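\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[font={small}]{caption}
\usepackage{hyperref}

\def\gM{{\mathcal{M}}}
\def\gP{{\mathcal{P}}}
\def\gH{{\mathcal{H}}}
\def\gU{{\mathcal{U}}}
\def\gG{{\mathcal{G}}}
\def\gO{{\mathcal{O}}}
\def\Exp{{\rm Exp}}
\def\Retr{{\rm Retr}}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Convergence Proof for Adaptive Bilevel Optimization\\ on Riemannian Manifolds}
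\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Adaptive Riemannian Hypergradient Descent (AdaRHD) algorithm of Shi, Xiao and Jiang reaches an $\epsilon$-stationary point of a Riemannian bilevel problem in $\gO(1/\epsilon)$ iterations without knowing any problem parameter. The existing proof follows each of three step sizes through two stages and controls the lower-level iterates by comparison geometry. In this paper, we derive the theorem from two short inequalities. The first says that the objective plus a fixed multiple of the step size decreases at every adaptive step, up to the gradient error, however large the step size is. It handles all three loops. The second gives both the hypergradient error and the smoothness of the upper-level objective. The proof has no case distinction, logarithm or curvature bound, and its constant is never larger than the original one. It also covers retractions. As a by-product, we show that if the inner step sizes are not reset, the total oracle complexity bound improves from $\gO(1/\epsilon^2)$ to $\gO(1/\epsilon)$.
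\end{abstract}

\section{Introduction}
Bilevel problems whose variables lie on manifolds occur in meta-learning, hyper-representation learning and robust estimation \cite{han2024,li2025}. Riemannian bilevel optimization (RBO) treats them in the common form
\begin{equation}
\label{p:primal}
\min_{x \in \gM_x} F(x) := f(x, y^*(x)), \qquad {\rm s.t.} \quad y^*(x) = \argmin_{y \in \gM_y} g(x,y),
\end{equation}
where $\gM_x$ and $\gM_y$ are finite-dimensional Riemannian manifolds, $g(x,\cdot)$ is geodesically strongly convex, and $F$ may be nonconvex.

Building on the Euclidean method of \cite{yang2024}, Shi, Xiao and Jiang \cite{shi2025} proposed AdaRHD. It uses AdaGrad-Norm step sizes in three loops: one for $x$, one for $y$, and one for a linear system. Their main result \cite[Theorem 3.1]{shi2025} states that the squared hypergradient norm, averaged over $T$ iterations, is at most $C/T$. Their analysis is long for three reasons:
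\begin{enumerate}[(i)]
\item The first steps may be too large to decrease the objective. Each loop is therefore cut into two stages at the moment its step size falls below a threshold, with a separate case in which this never happens.
\item The lower-level iterates are followed through their distance to $y^*(x)$. This requires the trigonometric distance bound of \cite{zhang2016} and a bound on a curvature constant along the iterates. The linear system then needs an analysis of its own.
\item The smoothness of $F$, the stability of the linear system, and the hypergradient error are estimated in separate computations.
\end{enumerate}
In this work, we give a proof in which (i) and (ii) do not arise and (iii) is a single computation.

\subsection{Related works}
We know of no proof of \cite[Theorem 3.1]{shi2025} besides the original one. Table \ref{table1} compares our argument with that proof, with its Euclidean predecessor, and with the closest analyses of single-level deterministic AdaGrad. Appendix \ref{sec:related} discusses these works and credits the ingredients that we take from the literature.

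\begin{table}[ht]
\centering
\caption{Tools used to prove an $\gO(1/T)$ rate for nonconvex objectives, including the analysis of any inner loops. ``Two stages'' means that the run is cut at a step size threshold. ``Logarithms'' means that the proof passes through logarithmic estimates. ``Euc'' and ``Rie'' stand for Euclidean and Riemannian.}
\label{table1}
\small
\begin{tabular}{lccccc}
\toprule
Analysis & Space & Problem & Two stages & Logarithms & Curvature bound\\
\midrule
Ward et al.\ \cite{ward2020} & Euc & single-level & yes & yes & --\\
Kavis et al.\ \cite{kavis2022} & Euc & single-level & yes & yes & --\\
Gratton et al.\ \cite{gratton2022} & Euc & single-level & no & yes & --\\
Bento et al.\ \cite{bento2025} & Rie & single-level & yes & no & no\\
\midrule
Yang et al.\ \cite{yang2024} & Euc & bilevel & yes & yes & --\\
Shi et al.\ \cite{shi2025} & Rie & bilevel & yes & yes & yes\\
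\textbf{This paper} & Rie & bilevel & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
Our main observation is that, for AdaGrad-Norm with step size $1/\alpha$ on an $L$-smooth function $\phi$, the potential $2\phi + L^2/\alpha$ decreases from the first step on. It leads to the following results:
\begin{enumerate}[(i)]
\item We prove \cite[Theorem 3.1]{shi2025}, including termination of the inner loops, from two short lemmas. The proof covers both variants of AdaRHD and all initial step sizes. It uses fewer assumptions, gives a constant that is no larger, and relies on no result of \cite{shi2025}.
\item The same lemmas give the oracle complexities \cite[Corollary 3.1]{shi2025} and the result for retractions \cite[Theorem 3.2]{shi2025}.
\item The oracle bounds in \cite{shi2025} exceed those of tuned methods by a factor of about $1/\epsilon$, and that paper asks for an algorithm without this gap. We show that it suffices not to reset the inner step sizes. The proofs of (i) and (ii) do not use this addition.
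\end{enumerate}

\section{Preliminaries}
\label{sec:pre}
This section fixes notation; see \cite{boumal2023} for background. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the metric and norm on any tangent space, $d$ for the distance, and $\Exp$ for the exponential mapping. Parallel transport along a minimizing geodesic from $z$ to $z'$ is the linear isometry $\gP_z^{z'}$. A Euclidean space is a manifold with $\Exp_z(u) = z+u$.

The Riemannian gradient and Hessian are denoted by $\gG$ and $\gH$, with subscripts for partial derivatives. The cross derivative $\gG^2_{xy} g: T_y\gM_y \to T_x\gM_x$ is the derivative of $\gG_x g$ with respect to $y$, and its adjoint is $\gG^2_{yx} g$. Operators carry the operator norm.

As in \cite{han2024,shi2025}, a field of vectors or operators is \emph{$L$-Lipschitz} if moving any one of its arguments by a distance $\delta$ changes it by at most $L\delta$, with tangent spaces identified by parallel transport. A differentiable function $\phi$ on a geodesically convex subset of a Hadamard manifold is \emph{$\mu$-geodesically strongly convex} if, for all $z,z'$ in that subset,
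\begin{equation}
\label{equ:sc}
\phi(z') \ge \phi(z) + \langle \gG\phi(z), \Exp_z^{-1}(z')\rangle + \frac{\mu}{2}d^2(z,z').
\end{equation}
The following facts are standard. Their short proofs are recalled in Appendix \ref{sec:addi}.

\begin{proposition}
\label{prop:basic}
Let $\phi$ be differentiable on an open subset $\gU$ of a complete Riemannian manifold. If $\gG\phi$ is $L$-Lipschitz and $\Exp_z(su)\in\gU$ for $0\le s\le 1$, then $z' = \Exp_z(u)$ satisfies
\begin{equation}
\label{equ:descent}
\phi(z') \le \phi(z) + \langle \gG\phi(z), u\rangle + \frac{L}{2}\|u\|^2.
\end{equation}
If $\phi$ is $\mu$-geodesically strongly convex with minimizer $z^*\in\gU$, then for all $z\in\gU$,
\begin{equation}
\label{equ:gap}
d(z,z^*) \le \frac{\|\gG\phi(z)\|}{\mu}, \qquad 2\big(\phi(z)-\phi(z^*)\big) \le \frac{\|\gG\phi(z)\|^2}{\mu}.
\end{equation}
\end{proposition}

\section{Adaptive Riemannian hypergradient descent}
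\label{sec:adarhd}
We first recall the algorithm of \cite{shi2025} and then state our results. The proofs are in Appendices \ref{sec:proofs} and \ref{sec:proofs ext}.

\subsection{Approximate Riemannian hypergradient}
For $v\in T_y\gM_y$, define the approximate hypergradient and an auxiliary quadratic by
\begin{align*}
\widehat\gG F(x,y,v) &:= \gG_x f(x,y) - \gG^2_{xy} g(x,y)[v],\\
R(x,y,v) &:= \tfrac12\langle v, \gH_y g(x,y)[v]\rangle - \langle v, \gG_y f(x,y)\rangle.
\end{align*}
Thus $\nabla_v R(x,y,v) = \gH_y g(x,y)[v] - \gG_y f(x,y)$ is the residual of a linear system. Let $v^*(x)$ be the solution of this system at $y = y^*(x)$.

\begin{proposition}[\cite{han2024,li2025}]
\label{prop:hyperg}
Under Assumptions \ref{ass:manifold} and \ref{ass:str} below, $F$ is differentiable on $\gU_x$ and $\gG F(x) = \widehat\gG F(x,y^*(x),v^*(x))$.
\end{proposition}

\subsection{The AdaRHD algorithm}
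Given a point $z$, an accumulator $\alpha>0$ and a tangent vector $h$ at $z$, an \emph{adaptive step along $h$} replaces $(z,\alpha)$ by $(z_+,\alpha_+)$, where
\begin{equation}
\label{equ:step}
\alpha_+ = \sqrt{\alpha^2 + \|h\|^2}, \qquad z_+ = \Exp_z(-h/\alpha_+).
\end{equation}
Algorithm \ref{alg:AdaRHD} is \cite[Algorithm 1]{shi2025} written in these terms. It is called AdaRHD-GD or AdaRHD-CG according to the solver for the linear system. We transport $v_0$ at $t=0$ as well, so that it lies in the correct tangent space.

\begin{algorithm}[ht]
\caption{AdaRHD \cite{shi2025}}
\label{alg:AdaRHD}
\begin{algorithmic}[1]
\State Choose $x_0$, $y_0$, $v_0\in T_{y_0}\gM_y$, $a_0,b_0,c_0>0$ and $T\ge1$. Set $\hat y_{-1} = y_0$ and $\hat v_{-1} = v_0$.
\For{$t=0,1,\dots,T-1$}
\State Start from $y_t^0 = \hat y_{t-1}$ with accumulator $b_0$.\label{line:b}
\State Take adaptive steps along $\gG_y g(x_t,y_t^k)$ while $\|\gG_y g(x_t,y_t^k)\|^2 > 1/T$.
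\State Let $K_t$ be the number of steps and $\hat y_t$ the last point.
\State \textbf{GD:} Start from $v_t^0 = \gP_{\hat y_{t-1}}^{\hat y_t}\hat v_{t-1}$ with accumulator $c_0$.\label{line:c}
\State \phantom{\textbf{GD:}} Take adaptive steps along $\nabla_v R(x_t,\hat y_t,v_t^n)$ while $\|\nabla_v R(x_t,\hat y_t,v_t^n)\|^2 > 1/T$.
\State \textbf{or CG:} Run conjugate gradient from $v_t^0 = 0$ while $\|\nabla_v R(x_t,\hat y_t,v_t^n)\| > 1/T$.
\State Let $N_t$ be the number of steps and $\hat v_t$ the last vector.
\State Get $(x_{t+1},a_{t+1})$ from $(x_t,a_t)$ by one adaptive step along $h_t = \widehat\gG F(x_t,\hat y_t,\hat v_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

In both variants, the stopping tests ensure that
\begin{equation}
\label{equ:stop}
\|\gG_y g(x_t,\hat y_t)\| \le T^{-1/2}, \qquad \|\nabla_v R(x_t,\hat y_t,\hat v_t)\| \le T^{-1/2}.
\end{equation}

\subsection{Convergence analysis}
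\label{sec:conv}

\subsubsection{Definitions and assumptions}
\begin{definition}
We call $x$ an $\epsilon$-stationary point of Problem \eqref{p:primal} when $\|\gG F(x)\|^2\le\epsilon$.
\end{definition}

Our hypotheses are \cite[Assumptions 3.1--3.4]{shi2025}, without the lower bound on the sectional curvature and without the bound on the curvature constant along the iterates.

\begin{assumption}
\label{ass:manifold}
$\gM_x$ is complete and $\gM_y$ is a Hadamard manifold.
\end{assumption}

\begin{assumption}
\label{ass:str}
On $\gU = \gU_x\times\gU_y\subseteq\gM_x\times\gM_y$, the function $f$ is $C^1$, the function $g$ is $C^2$, and each $g(x,\cdot)$ is $\mu$-geodesically strongly convex.
\end{assumption}

\begin{assumption}
\label{ass:lips}
On $\gU$, the function $f$ is $l_f$-Lipschitz; $\gG_x f$ and $\gG_y f$ are $L_f$-Lipschitz; $\gG_x g$ and $\gG_y g$ are $L_g$-Lipschitz; and $\gH_y g$ and $\gG^2_{xy} g$ are $\rho$-Lipschitz.
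\end{assumption}

\begin{assumption}
\label{ass:inf}
$F^* := \inf F > -\infty$.
\end{assumption}

As is implicit in \cite{shi2025}, $\gU$ is the region in which the analysis takes place. That is, $\gU_x$ and $\gU_y$ are open, they contain the iterates and the geodesics along which the steps are taken, and $\gU_y$ is geodesically convex and contains $y^*(x)$ for $x\in\gU_x$. This is automatic if $\gU = \gM_x\times\gM_y$.

A Lipschitz constant bounds the corresponding derivative, and strong convexity bounds the Hessian from below. Hence, on $\gU$,
\begin{equation}
\label{equ:bounds}
\|\gG_x f\|,\ \|\gG_y f\| \le l_f, \qquad \|\gG^2_{xy} g\| \le L_g, \qquad \mu\,{\rm Id} \preceq \gH_y g \preceq L_g\,{\rm Id}.
\end{equation}
We use the following constants, of which $L_1$ and $L_F$ are the same as in \cite{shi2025}:
\[
\kappa := \frac{L_g}{\mu}, \qquad \ell := L_f + \frac{\rho l_f}{\mu}, \qquad L_1 := (1+\kappa)\ell, \qquad L_F := (1+\kappa)L_1, \qquad \sigma := \frac{L_1+L_g}{\mu}.
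\]

\subsubsection{Convergence results}
The first lemma contains all that we need about the bilevel structure. It compares an approximate hypergradient with the exact one at a possibly different point, so the error bound and the smoothness of $F$ are both special cases.

\begin{lemma}[Hypergradient stability]
\label{lem:hg}
Suppose that Assumptions \ref{ass:manifold}--\ref{ass:lips} hold. For all $x,x'\in\gU_x$, $y\in\gU_y$ and $v\in T_y\gM_y$,
\begin{equation}
\label{equ:hg}
\big\|\widehat\gG F(x',y,v) - \gP_x^{x'}\gG F(x)\big\| \le L_1\big(d(x,x') + d(y^*(x),y)\big) + \kappa\,\|\nabla_v R(x',y,v)\|.
\end{equation}
In particular, $\gG F$ is $L_F$-Lipschitz, and \eqref{equ:stop} implies $\|h_t - \gG F(x_t)\|^2 \le \sigma^2/T$.
\end{lemma}

The second lemma contains all that we need about the step sizes.

\begin{lemma}[Potential decrease]
\label{lem:pot}
Let $\phi\ge\phi^*$ be differentiable, let $z_0,\dots,z_n$ be points of its domain, and let $\alpha_0>0$. For $0\le i<n$, let $h_i$ be a tangent vector at $z_i$, put $\alpha_{i+1} = (\alpha_i^2+\|h_i\|^2)^{1/2}$, and suppose that \eqref{equ:descent} holds for $(z,z',u) = (z_i,z_{i+1},-h_i/\alpha_{i+1})$. Define
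\[
e_i := h_i - \gG\phi(z_i), \qquad \Phi_i := 2\big(\phi(z_i)-\phi^*\big) + \frac{L^2}{\alpha_i}.
\]
Then
\begin{equation}
\label{equ:pot}
\frac{\|\gG\phi(z_i)\|^2 + \frac12\|h_i\|^2}{\alpha_{i+1}} \le \Phi_i - \Phi_{i+1} + \frac{\|e_i\|^2}{\alpha_{i+1}}.
\end{equation}
Consequently, for every $M \ge \Phi_0 + \sum_{i<n}\|e_i\|^2/\alpha_0$,
\begin{equation}
\label{equ:sum}
\sum_{i<n}\|\gG\phi(z_i)\|^2 \le \alpha_0 M + \frac{M^2}{2}.
\end{equation}
\end{lemma}

No relation between $\alpha_i$ and $L$ is required. A step that is too long may increase $\phi$, but it also shrinks the step size, and the drop in $L^2/\alpha_i$ pays for the increase. This is why there are no stages.

With exact gradients, Lemma \ref{lem:pot} shows that the inner loops stop. Denote their initial residuals by $r_t := \|\gG_y g(x_t,y_t^0)\|$ and $s_t := \|\nabla_v R(x_t,\hat y_t,v_t^0)\|$.

\begin{proposition}
\label{prop:KtNt}
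Suppose that Assumptions \ref{ass:manifold}--\ref{ass:lips} hold, and let
\[
\Gamma(\alpha,r) := \alpha\Big(\frac{r^2}{\mu}+\frac{L_g^2}{\alpha}\Big) + \frac12\Big(\frac{r^2}{\mu}+\frac{L_g^2}{\alpha}\Big)^2.
\]
Then $K_t\le T\,\Gamma(b_0,r_t)$. Moreover, $N_t\le T\,\Gamma(c_0,s_t)$ for AdaRHD-GD and $N_t\le\dim\gM_y$ for AdaRHD-CG.
\end{proposition}

With the gradient errors of Lemma \ref{lem:hg}, it gives the main theorem.

\begin{theorem}
\label{thm:conv}
Suppose that Assumptions \ref{ass:manifold}--\ref{ass:inf} hold. For all $a_0,b_0,c_0>0$ and $T\ge1$, both variants of Algorithm \ref{alg:AdaRHD} terminate, and
\[
\frac1T\sum_{t=0}^{T-1}\|\gG F(x_t)\|^2 \le \frac{C_*}{T},
\]
where $C_* := a_0M_* + M_*^2/2$ and $M_* := 2(F(x_0)-F^*) + (L_F^2+\sigma^2)/a_0$.
\end{theorem}

\begin{remark}
\label{rem:const}
Theorem \ref{thm:conv} implies \cite[Theorem 3.1]{shi2025} with its explicit constant. That constant is $C = B(C_a+2B)$, where $C_a = \max\{2L_F,a_0\}$ and
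\[
B = 2\big(F(x_0)-F^*\big) + \frac{L_FC_a^2}{a_0^2} + \frac{4\max\{L_1,L_g\}^2}{a_0\mu^2}.
\]
Since $C_a^2\ge L_Fa_0$ and $\sigma\le2\max\{L_1,L_g\}/\mu$, we have $M_*\le B$. Therefore $C_* = M_*(a_0+M_*/2)\le C$.
\end{remark}

Let $G_f$ and $G_g$ count the gradient evaluations of $f$ and $g$. Let $JV_g$ and $HV_g$ count the products of a vector with $\gG^2_{xy}g$ and with $\gH_y g$. The bounds on the adaptive inner loops in Proposition \ref{prop:KtNt} differ in form from \cite[Proposition 3.2]{shi2025}, but they have the same order in $T$, and we recover the same complexities.

\begin{corollary}
\label{coro:conv}
Suppose that Assumptions \ref{ass:manifold}--\ref{ass:inf} hold. If $T = \lceil C_*/\epsilon\rceil$, then one of $x_0,\dots,x_{T-1}$ is $\epsilon$-stationary. The costs are $G_f, JV_g = \gO(1/\epsilon)$ and $G_g = \gO(1/\epsilon^2)$, together with $HV_g = \gO(1/\epsilon^2)$ for AdaRHD-GD and $HV_g = \gO(\epsilon^{-1}\log(1/\epsilon))$ for AdaRHD-CG.
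\end{corollary}

Here and below, $\gO(\cdot)$ hides constants that depend on the problem parameters and the initial data, but not on $t$, $T$ or $\epsilon$.

\subsection{Extension to retraction mappings}
\label{sec:retr}
The variant \cite[Algorithm 3]{shi2025} uses a retraction $\Retr$ in place of $\Exp$ in the steps \eqref{equ:step} for $x$ and $y$. It is analyzed there under two further hypotheses.

\begin{assumption}
\label{ass:barD}
There is a constant $\bar D$ with $d(y_t^k,y^*(x_t))\le\bar D$ for all $t$ and $k$.
\end{assumption}

\begin{assumption}
\label{ass:retr}
There are constants $c_u\ge1$ and $c_R\ge0$ such that, for $z$ in $\gU_x$ or $\gU_y$, the point $z' = \Retr_z(u)$ satisfies $d^2(z,z')\le c_u\|u\|^2$ and $\|\Exp_z^{-1}(z')-u\|\le c_R\|u\|^2$.
\end{assumption}

Here $\Exp_z^{-1}(z')$ is the initial velocity of a minimizing geodesic from $z$ to $z'$, which we regard as the path of the step. Lemma \ref{lem:pot} uses the update only through \eqref{equ:descent}, so a retraction changes only the value of $L$.

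\begin{theorem}
\label{thm:retr}
Suppose that Assumptions \ref{ass:manifold}--\ref{ass:retr} hold. Then Theorem \ref{thm:conv} and Corollary \ref{coro:conv} hold for the algorithm with retractions, with $L_F$ replaced by $\bar L_F := c_uL_F + 2c_Rl_f(1+\kappa)$.
\end{theorem}

\subsection{Extension to warm-started step sizes}
\label{sec:warm}
Lines \ref{line:b} and \ref{line:c} of Algorithm \ref{alg:AdaRHD} reset the accumulators, so the term $L_g^2/\alpha$ of the potential is restored in every outer iteration. If the accumulators are kept, this term telescopes over the whole run.

\begin{theorem}
\label{thm:warm}
Suppose that Assumptions \ref{ass:manifold}--\ref{ass:inf} hold. Modify AdaRHD-GD so that, for $t\ge1$, each of the two inner loops starts with the accumulator with which it ended at iteration $t-1$. Then Theorem \ref{thm:conv} holds unchanged, and $\sum_{t<T}(K_t+N_t) = \gO(T)$. Hence an $\epsilon$-stationary point is reached with $G_f, G_g, JV_g, HV_g = \gO(1/\epsilon)$.
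\end{theorem}

\section{Conclusion}
The convergence of AdaRHD follows from one stability estimate for the hypergradient and one potential, $2\phi+L^2/\alpha$, applied to each of the three loops. The potential argument uses the geometry only through the descent inequality \eqref{equ:descent}, so it needs no curvature bound and extends directly to retractions. It also shows that keeping the inner accumulators gives a total cost of $\gO(1/\epsilon)$. We have not determined whether the $\gO(1/\epsilon^2)$ bound is tight for the original algorithm, and we have not optimized the dependence on $\kappa$.

\appendix

\section*{Appendix}

\section{Related works}
\label{sec:related}
\textbf{AdaGrad-Norm:} The two-stage analysis comes from \cite{ward2020,xie2020}. The short proof of Kavis, Levy and Cevher \cite[Theorem 4.1]{kavis2022} combines a threshold index with summation by parts and two summation lemmas, one of them logarithmic. Gratton, Jerad and Toint \cite{gratton2022} do not cut the run. They bound the second-order terms by a logarithm of the accumulator and solve the resulting implicit inequality with the Lambert function. Lemma \ref{lem:pot} absorbs these terms one step at a time, so it needs no threshold, no summation lemma and no prior bound on the accumulator.

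The ingredients of that lemma are known. The summability of $\|h_i\|^2/\alpha_{i+1}^3$ is standard \cite{li2019}, and Wang et al.\ \cite{wang2023} use it, after Young's inequality, to control a stochastic error term. Potentials of a different form appear in \cite{wang2023,jin2024}. We have not seen $2\phi+L^2/\alpha$ used to remove the two stages.

\textbf{Riemannian adaptive optimization:} Bento et al.\ \cite{bento2025} analyze single-level Riemannian AdaGrad-Norm with exact gradients. Their nonconvex bound is proved in two stages, but it already uses only function values and needs no curvature bound. We take the same view of the inner loops. The original analysis asks of them only an $\gO(T)$ bound, and a nonconvex rate is enough for that.

\textbf{Hypergradient estimates:} The smoothness of $F$ is proved in \cite{ghadimi2018} for Euclidean problems and in \cite{han2024,li2025} on manifolds. Error bounds in terms of the lower-level error and the residual of the linear system appear in \cite{pedregosa2016,ehrhardt2023}. Lemma \ref{lem:hg} merges these known estimates into one inequality, whose proof does not compare inverse Hessians at different points.

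\textbf{Adaptive bilevel optimization:} The double-loop scheme with tolerances $1/T$ is due to \cite{yang2024}, and its Riemannian form to \cite{shi2025}. In Euclidean space, total cost $\gO(1/\epsilon)$ up to logarithmic factors is known for two other adaptive methods. One is the single-loop method of \cite{yang2024}, which never resets its accumulators and couples its three step sizes. The other is the backtracking method of \cite{shi2026}, which works under different assumptions. Theorem \ref{thm:warm} holds on manifolds and has no logarithmic factor. Its proof charges the inner work to the movement of $x_t$, as is usual in warm-start analyses of tuned methods \cite{ji2021,arbel2022}.

\section{Preliminary results for proofs}
\label{sec:addi}
\begin{proof}[Proof of Proposition \ref{prop:basic}]
Let $c(s) = \Exp_z(su)$. The velocity $c'$ is parallel along $c$ and has norm $\|u\|$, and each short arc of $c$ is the unique minimizing geodesic between its ends. Hence $(\phi\circ c)' = \langle\gG\phi(c),c'\rangle$ is $L\|u\|^2$-Lipschitz on short intervals, and therefore on $[0,1]$. Integrating gives \eqref{equ:descent}.

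Now let $\delta = d(z,z^*)$. Since $\gG\phi(z^*)=0$, applying \eqref{equ:sc} to $(z^*,z)$ and to $(z,z^*)$ gives
\[
\frac{\mu}{2}\delta^2 \le \phi(z)-\phi(z^*) \le \|\gG\phi(z)\|\,\delta - \frac{\mu}{2}\delta^2 \le \frac{\|\gG\phi(z)\|^2}{2\mu},
\]
which contains both parts of \eqref{equ:gap}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hyperg}]
The point $y^*(x)$ is the only zero of $\gG_y g(x,\cdot)$ in $\gU_y$, and $\gH_y g$ is invertible. By the implicit function theorem, $y^*$ is differentiable with derivative $-(\gH_y g)^{-1}\gG^2_{yx}g$. The chain rule gives $\gG F = \gG_x f - \gG^2_{xy}g\,(\gH_y g)^{-1}[\gG_y f]$, evaluated at $(x,y^*(x))$.
\end{proof}

For AdaRHD-CG we use two textbook facts \cite[Lecture 38]{trefethen1997}. Let $A$ be a symmetric operator on an $m$-dimensional Euclidean space with spectrum in $[\mu,L_g]$. First, conjugate gradient solves a linear system in $A$ exactly in at most $m$ steps. Second, after $n$ steps its error in the norm $\langle\cdot,A\,\cdot\rangle^{1/2}$ is at most $2q^n$ times the initial error, where $q = (\sqrt\kappa-1)/(\sqrt\kappa+1)$. The residual is therefore at most $2\sqrt\kappa\,q^n$ times the initial residual. The second fact is needed only for Corollary \ref{coro:conv}.

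\section{Proofs for Section \ref{sec:conv}}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:hg}}
\begin{proof}
Put $D = d(x,x') + d(y^*(x),y)$ and $w = \gP_{y^*(x)}^{y}v^*(x)$. By \eqref{equ:bounds}, $\|w\| = \|v^*(x)\|\le l_f/\mu$. Move from $(x,y^*(x))$ to $(x',y)$ one argument at a time. Up to parallel transport, $\gG_x f$ and $\gG_y f$ change by at most $L_fD$, and $\gG^2_{xy}g$ and $\gH_y g$ change by at most $\rho D$. At $(x,y^*(x),v^*(x))$ we have $\widehat\gG F = \gG F(x)$ and $\nabla_v R = 0$. Hence
\begin{equation}
\label{equ:move}
\|\widehat\gG F(x',y,w) - \gP_x^{x'}\gG F(x)\| \le \ell D, \qquad \|\nabla_v R(x',y,w)\| \le \ell D.
\end{equation}
Both $\widehat\gG F$ and $\nabla_v R$ are affine in their last argument, with linear parts $-\gG^2_{xy}g$ and $\gH_y g$. So \eqref{equ:bounds} gives
\[
\|\widehat\gG F(x',y,v) - \widehat\gG F(x',y,w)\| \le L_g\|v-w\| \le \kappa\,\|\nabla_v R(x',y,v) - \nabla_v R(x',y,w)\|.
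\]
Together with \eqref{equ:move} and the triangle inequality, this proves \eqref{equ:hg}.

For smoothness, take $(y,v) = (y^*(x'),v^*(x'))$ in \eqref{equ:hg}. The residual vanishes, and \eqref{equ:gap} gives $d(y^*(x),y)\le\|\gG_y g(x,y)\|/\mu\le\kappa\,d(x,x')$, because $\gG_y g(x',y)=0$. Thus $\gG F$ is $(1+\kappa)L_1$-Lipschitz.

For the error, take $x = x' = x_t$ and $(y,v) = (\hat y_t,\hat v_t)$. By \eqref{equ:gap} and \eqref{equ:stop}, the right side of \eqref{equ:hg} is at most $(L_1/\mu+\kappa)T^{-1/2} = \sigma T^{-1/2}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pot}}
\begin{proof}
Since $2\langle\gG\phi(z_i),h_i\rangle = \|\gG\phi(z_i)\|^2 + \|h_i\|^2 - \|e_i\|^2$, inequality \eqref{equ:descent} reads
\[
\frac{\|\gG\phi(z_i)\|^2 + \|h_i\|^2 - \|e_i\|^2}{\alpha_{i+1}} \le 2\phi(z_i) - 2\phi(z_{i+1}) + \frac{L\|h_i\|^2}{\alpha_{i+1}^2}.
\]
By the AM--GM inequality and the identity $\frac{1}{\alpha_i}-\frac{1}{\alpha_{i+1}} = \frac{\|h_i\|^2}{\alpha_i\alpha_{i+1}(\alpha_i+\alpha_{i+1})}$, in which $\alpha_i\le\alpha_{i+1}$,
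\[
\frac{L\|h_i\|^2}{\alpha_{i+1}^2} \le \frac{\|h_i\|^2}{2\alpha_{i+1}} + \frac{L^2\|h_i\|^2}{2\alpha_{i+1}^3} \le \frac{\|h_i\|^2}{2\alpha_{i+1}} + \frac{L^2}{\alpha_i} - \frac{L^2}{\alpha_{i+1}}.
\]
The two displays give \eqref{equ:pot}.

As $\Phi_n\ge0$ and $\alpha_{i+1}\ge\alpha_0$, the right sides of \eqref{equ:pot} sum to at most $M$. With $H = \sum_{i<n}\|h_i\|^2$, every denominator on the left is at most $\alpha_0+\sqrt H$. Therefore
\[
\sum_{i<n}\|\gG\phi(z_i)\|^2 + \frac H2 \le M\big(\alpha_0+\sqrt H\big) \le \alpha_0M + \frac{M^2}{2} + \frac H2,
\]
and cancelling $H/2$ gives \eqref{equ:sum}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:KtNt}}
\begin{proof}
Suppose that the lower-level loop performs at least $n$ steps. Apply Lemma \ref{lem:pot} to these steps, with $\phi = g(x_t,\cdot)$, $\phi^*$ its minimum, $L = L_g$, $\alpha_0 = b_0$ and $e_i = 0$. By \eqref{equ:gap}, we may take $M = r_t^2/\mu + L_g^2/b_0$. Every term on the left of \eqref{equ:sum} exceeds $1/T$, so $n\le T\,\Gamma(b_0,r_t)$.

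The same argument applies to $\phi = R(x_t,\hat y_t,\cdot)$ on the Euclidean space $T_{\hat y_t}\gM_y$, which by \eqref{equ:bounds} is also $\mu$-strongly convex with an $L_g$-Lipschitz gradient. Conjugate gradient stops within $\dim\gM_y$ steps by Appendix \ref{sec:addi}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}
\begin{proof}
By Proposition \ref{prop:KtNt}, every inner loop stops, so \eqref{equ:stop} holds. By Lemma \ref{lem:hg}, $\gG F$ is $L_F$-Lipschitz and $\sum_{t<T}\|h_t-\gG F(x_t)\|^2\le\sigma^2$. Apply Lemma \ref{lem:pot} with $\phi = F$, $\phi^* = F^*$, $(z_t,\alpha_t) = (x_t,a_t)$, $L = L_F$ and $M = M_*$.
\end{proof}

\subsection{Proof of Corollary \ref{coro:conv}}
\begin{proof}
The first claim follows from Theorem \ref{thm:conv}. For $t\ge1$, put $\delta_t = d(x_{t-1},x_t)$, so that $\delta_t\le\|h_{t-1}\|/a_t\le1$. By \eqref{equ:stop}, \eqref{equ:bounds} and the Lipschitz continuity of $\gG_y g$,
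\begin{equation}
\label{equ:start}
r_t \le T^{-1/2} + L_g\delta_t, \qquad \|\hat v_{t-1}\| \le V := (1+l_f)/\mu.
\end{equation}
Also, $r_0$ does not depend on $T$, and $s_t\le L_g\max\{V,\|v_0\|\}+l_f$ for all $t\ge0$. Proposition \ref{prop:KtNt} now gives $K_t = \gO(T)$, and $N_t = \gO(T)$ for AdaRHD-GD. For AdaRHD-CG, the residual after $n$ steps is at most $2\sqrt\kappa\,l_fq^n$, so $N_t = \gO(1+\log T)$. Iteration $t$ uses $K_t+1$ gradients of $g$, $\gO(N_t+1)$ Hessian-vector products, and $\gO(1)$ other oracle calls. Summing over $t<T$ gives the stated costs.
\end{proof}

\section{Proofs for Sections \ref{sec:retr} and \ref{sec:warm}}
\label{sec:proofs ext}

\subsection{Proof of Theorem \ref{thm:retr}}
\begin{proof}
Let $z' = \Retr_z(u)$ be a step of the algorithm, and let $\gG\phi$ be $L$-Lipschitz. Apply \eqref{equ:descent} to the vector $\Exp_z^{-1}(z')$ and use Assumption \ref{ass:retr}:
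\[
\phi(z') \le \phi(z) + \langle\gG\phi(z),u\rangle + \tfrac12\big(c_uL + 2c_R\|\gG\phi(z)\|\big)\|u\|^2.
\]
We have $\|\gG F\|\le l_f(1+\kappa)$ by Proposition \ref{prop:hyperg} and \eqref{equ:bounds}, and $\|\gG_y g(x_t,y_t^k)\|\le L_g\bar D$ by Assumption \ref{ass:barD}. So the steps in $x$ satisfy \eqref{equ:descent} with $L = \bar L_F$, and the steps in $y$ satisfy it with $L = L_g(c_u+2c_R\bar D)$. The proofs of Proposition \ref{prop:KtNt}, Theorem \ref{thm:conv} and Corollary \ref{coro:conv} apply with these values of $L$, and with $\delta_t\le\sqrt{c_u}$ in place of $\delta_t\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:warm}}
\begin{proof}
The proof of Proposition \ref{prop:KtNt} works for any positive initial accumulator. Hence the inner loops stop, and Theorem \ref{thm:conv} and \eqref{equ:start} follow as before.

We first show that the initial residuals are square summable. Since $\delta_t\le\|h_{t-1}\|/a_0$, Theorem \ref{thm:conv} and Lemma \ref{lem:hg} give $\sum_{t=1}^{T-1}\delta_t^2\le2(C_*+\sigma^2)/a_0^2$. By \eqref{equ:start}, it follows that $\sum_{t<T}r_t^2 = \gO(1)$. Applying \eqref{equ:gap} to $g(x_t,\cdot)$ at $\hat y_{t-1}$ and at $\hat y_t$ gives $d(\hat y_{t-1},\hat y_t)\le(r_t+T^{-1/2})/\mu$. Now move from $(x_{t-1},\hat y_{t-1})$ to $(x_t,\hat y_t)$ as in the derivation of \eqref{equ:move}, transporting $\hat v_{t-1}$ to $v_t^0$. For $t\ge1$, this yields
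\[
s_t \le T^{-1/2} + (L_f+\rho V)\Big(\delta_t + \frac{r_t+T^{-1/2}}{\mu}\Big).
\]
As $s_0\le L_g\|v_0\|+l_f$, we also have $\sum_{t<T}s_t^2 = \gO(1)$.

Let $\beta_t$ and $\beta_{t+1}$ be the lower-level accumulator at the start and at the end of iteration $t$, with $\beta_0 = b_0$. By \eqref{equ:gap}, the right sides of \eqref{equ:pot} over that loop sum to at most $r_t^2/\mu + L_g^2/\beta_t - L_g^2/\beta_{t+1}$. Over the whole run, they therefore sum to at most
\[
M' := \frac1\mu\sum_{t<T}r_t^2 + \frac{L_g^2}{b_0} = \gO(1).
\]
Let $W = \sum_{t<T}\sum_{k<K_t}\|\gG_y g(x_t,y_t^k)\|^2$. The lower-level accumulator never exceeds $b_0+\sqrt W$, so $\frac32W\le M'(b_0+\sqrt W)$, and hence $W\le b_0M' + (M')^2/2$. Every term of $W$ exceeds $1/T$, which gives $\sum_{t<T}K_t\le TW = \gO(T)$.

The same argument with $R(x_t,\hat y_t,\cdot)$, $s_t$ and $c_0$ gives $\sum_{t<T}N_t = \gO(T)$. Taking $T = \lceil C_*/\epsilon\rceil$ and counting oracle calls as in the proof of Corollary \ref{coro:conv} gives the last claim.
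\end{proof}

\end{document}
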